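# A Finite-Memory Theory of Multiple Hypothesis Testing and Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hellman and Cover determined how well a machine with $m$ states can test two hypotheses, and Leighton and Rivest determined how well it can estimate the bias of a coin. This paper treats many hypotheses and larger alphabets. For every fixed alphabet of $d+1\ge4$ letters, we show that identifying one of $K$ well-spread hypotheses with error $\delta$ takes $\Theta(K\log(1/\delta)/\Delta)$ states, where $\Delta$ is the *diameter* of the family. The distance between neighboring hypotheses does not appear. We also show that the minimax squared error for learning a distribution from $n$ samples with $m$ states is $\Theta(1/n+(\log m/m)^{2/d})$. With an external clock, the rate becomes $\Theta(1/n+m^{-2/d})$ for every $d\ge1$. The optimal machines learn the *least significant digits first*. The lower bounds rest on a *crossing lemma* for the posteriors attached to the states. For three letters and no clock, logarithmic gaps remain.

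## 1 Introduction

A learner with limited memory must replace its data by a summary and update that summary after each observation. In the model of Hellman and Cover [HC70], the summary is the state of a randomized machine with $m$ states. The update rule does not change over time, so any counter or timer is charged to the memory.

We study i.i.d. observations from an unknown distribution $\theta$ on $\{0,1,\dots,d\}$, and two tasks:

- *Multiple hypothesis testing* [Yak74, Shu74, CL78]. The distribution is one of $K$ known candidates, and the machine must identify it with error at most $\delta$. The case $K=2$ was solved in [HC70]. Two candidates at distance $\varepsilon$, with letter probabilities bounded below, require $\Theta(\log(1/\delta)/\varepsilon)$ states.
- *Distribution learning* [Sam73, LR86, BOS21]. The distribution is arbitrary, and the machine must estimate it in squared error. For a coin ($d=1$), the optimal long-run risk is $\Theta(1/m)$ [LR86].

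The classical solutions place the states on a line, ordered by a one-dimensional sufficient statistic. For larger $K$ and $d$ there is no such order, which raises two questions.

1. *How much memory does each hypothesis cost?* Suppose the candidates form a grid of spacing $\varepsilon$. Each must be told apart from its neighbors, and one such comparison takes about $\log(1/\delta)/\varepsilon$ states. A machine that first narrows down the location and then compares neighbors pays this price about $K$ times. Is that necessary?
2. *What is the tradeoff between samples, memory and risk?* Running $d$ coin estimators in parallel gives risk $m^{-1/d}$, while counting possible outputs only rules out risk below $m^{-2/d}$. The survey [BOS23] reports knowing no nontrivial inference problem whose sample–memory curve is completely determined.

We answer both questions, up to constant factors, for all $d\ge3$. In Section 3, we prove a **crossing lemma**: if a hyperplane separates the posteriors attached to the states, then one observation can move the posterior of some state to either side of it. Counting how many hyperplanes one state can serve gives the lower bounds.

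In Section 4, we construct **fine-to-coarse machines** that match them. These machines learn the least significant digit of every coordinate first, and discard the coarse location obtained along the way. The expensive measurements are thus made while there is almost nothing to remember. For a grid of constant diameter the results are as follows, with $L=\log(1/\delta)$.

| Alphabet size $d+1$ | States for $K$ hypotheses | Long-run risk with $m$ states |
|---|---|---|
| $2$ | $\Theta(K^2L)$ | $\Theta(1/m)$ [LR86] |
| $3$ | $\Omega(KL)$ and $O(K\log K\,(L+\log\log 3K))$ | $\Omega(\log m/m)$ and $O(\log^2m/m)$ |
| $\ge4$ | $\Theta(KL)$ | $\Theta((\log m/m)^{2/d})$ |

## 2 Related literature

**Testing with finite memory.** After [HC70], the problem with more than two hypotheses was studied by Yakowitz [Yak74] and Shubert [Shu74]. Chandrasekaran and Lakshmanan [CL78] gave close-to-optimal machines for coins. We know of no earlier result giving the optimal dependence on $K$ for a fixed alphabet with more than two letters. Our crossing lemma extends the flow-balance argument of [HC70] from likelihood-ratio thresholds to arbitrary hyperplanes. Machines with a clock are studied in [Cov69, Kop75, BGZ21]. Hypothesis selection on large domains, with memory counted in bits, is studied in [ABS23]. We count states, so we resolve the number of bits up to an additive constant.

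**Estimation with finite memory.** Samaniego's machine [Sam73] estimates a coin with risk $O(1/m)$. Leighton and Rivest [LR86] proved this optimal using the Markov chain tree theorem, and [BOS21] achieved it without randomization; see also [JT18]. Our testing bound for $d=1$ uses the method of [LR86] and is included for comparison. Estimation with a clock goes back to [RT70]. Hayashi and Tan [HT18] showed that $\frac d2\log n$ is the optimal first-order size of an approximately sufficient summary when the encoder sees the whole sample.

**Digit-by-digit estimation.** Recovering a number from its least significant digit upward is the idea behind iterative quantum phase estimation [Kit95, GN96]. Periodic refinement statistics also appear in distributed mean estimation [CW24]. One of our subroutines is a noisy binary search, in the spirit of [KK07], built from Wald's sequential test. What is new here is the use of this digit order, interleaved across coordinates, to avoid the cost of remembering and measuring at the same time.

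## 3 Statistical limits of finite-state machines

### 3.1 The model

We identify a distribution $\theta$ on $\{0,\dots,d\}$ with the vector $(\theta(1),\dots,\theta(d))\in[0,1]^d$. Norms refer to this vector, and logarithms are natural unless a base is shown.

**Definition 1 (Machine).** An $m$-state machine consists of an initial state $S_0$, a transition kernel $T(s'\mid s,x)$, and an output map $g$. It reads $X_1,X_2,\dots\sim_{iid}\theta$ and draws $S_t\sim T(\cdot\mid S_{t-1},X_t)$. Its long-run law is
$$\pi_\theta(s)=\lim_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb P_\theta(S_t=s).$$
A *clocked* machine may use different $T$ and $g$ at different times. Machines have no clock unless we say so.

For a family $\Theta=\{\theta_1,\dots,\theta_K\}$, write $\pi_i=\pi_{\theta_i}$. Let $\mathsf M(\Theta,\delta)$ be the least $m$ for which some machine has $\pi_i(g\ne i)\le\delta$ for every $i$. For learning, following [BOS23], define
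$$\mathsf R(n,m)=\inf\ \sup_\theta\ \sup_{t\ge n}\ \mathbb E_\theta\|g(S_t)-\theta\|_2^2,\qquad 
\mathsf R(\infty,m)=\inf\ \sup_\theta\sum_s\pi_\theta(s)\|g(s)-\theta\|_2^2 .$$
Both infima are over $m$-state machines, and $\mathsf R(n,m)\ge\mathsf R(\infty,m)$. We write $\mathsf R_{\rm clock}(n,m)$ when clocked machines are allowed.

**Assumption 1 (Bounded family).** We have $K\ge2$ and $\theta_i(x)\ge\eta>0$ for all $i$ and all $x\in\{0,\dots,d\}$. The family lies in an axis-parallel cube of side $\Delta$ inside $[0,1]^d$.

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $d$ and, for testing, on $\eta$ and the constant $\kappa$ of Assumption 2 below.

### 3.2 The crossing lemma

The transition graph of a machine is the same under all fully supported distributions. We call the machine *irreducible* if this graph is strongly connected.

For lower bounds on a finite, fully supported family, it suffices to treat irreducible machines. Indeed, delete the unreachable states and restart at $S_0$ with probability $\lambda$ at each step. The resulting machine is irreducible, with stationary law $\lambda\sum_{t\ge0}(1-\lambda)^t\,\mathbb P_\theta(S_t=\cdot)$. This tends to $\pi_\theta$ as $\lambda\to0$, because Cesàro convergence implies Abel convergence.

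For $w\in\mathbb R^K$, put
$$F_w(s,x)=\sum_{i=1}^K w_i\,\pi_i(s)\,\theta_i(x).$$
Under the uniform prior, the sign of $F_w(s,x)$ tells on which side of the hyperplane $w^\perp$ the posterior given $(s,x)$ lies. We say that $s$ *crosses* $w$ if
$$\min_xF_w(s,x)\le0\le\max_xF_w(s,x).$$

**Lemma 1 (Crossing lemma).** *If the machine is irreducible and $F_w$ takes both a positive and a negative value, then some state crosses $w$.*

*Proof.* Suppose not. Then the states split into two nonempty sets: a set $U$ on which $F_w(s,x)>0$ for all $x$, and its complement, on which $F_w(s,x)<0$ for all $x$. For each $i$, stationarity gives
$$\sum_{s\in U,\,x}\pi_i(s)\theta_i(x)\,T(U^c\mid s,x)=\sum_{s\notin U,\,x}\pi_i(s)\theta_i(x)\,T(U\mid s,x).$$
Multiply by $w_i$ and sum over $i$. By irreducibility, the left side becomes positive and the right side negative, a contradiction. ∎

### 3.3 Consequences for testing and learning

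**Testing.** The posterior odds of a typical hypothesis must climb from $1$ to about $1/\delta$. One observation changes the log-odds by $O(\Delta)$, and a state can serve only a few hypotheses in this range.

**Proposition 1 (Memory per hypothesis).** *Under Assumption 1, for $0<\delta<1/2$,*
$$\mathsf M(\Theta,\delta)\ge\frac{\eta}{2d(d+1)}\cdot\frac K\Delta\log\frac{1-\delta}\delta .$$
*If $d=1$, then also*
$$\mathsf M(\Theta,\delta)\ge\eta(1-2\delta)\,\frac{(K-1)^2}\Delta\log\frac{1-\delta}\delta .$$

The proof is in Appendix A.1.

**Learning.** Squared error $\varepsilon^2$ requires about $\varepsilon^{-d}$ different outputs. It also requires errors of constant size to have probability $O(\varepsilon^2)$. We show that the second requirement costs $\log(1/\varepsilon)$ states for each output.

**Proposition 2 (A logarithmic overhead).** *For all $d\ge1$ and $m\ge2$,*
$$\mathsf R(\infty,m)\gtrsim(\log m/m)^{2/d}.$$

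The proof, in Appendix A.2, applies Lemma 1 to a two-parameter family of hyperplanes.

## 4 Memory-efficient learning from fine to coarse

### 4.1 The fine-to-coarse machine

The indicator of letter $k$ is a coin with bias $\theta(k)$. We first describe how to learn one bias $p$ in a known interval $I\subseteq[0,1]$ of length $\Delta$. Write $\|y\|_Q=\operatorname{dist}(y,Q\mathbb Z)$.

**Definition 2 (Probe).** An $(r,\Lambda)$-probe is a machine that reads flips of the coin, halts almost surely, and returns a number $y$ on its last transition. For every $p\in I$, it must satisfy $\|y-p\|_{16r}\le r$ with probability at least $1-e^{-\Lambda}$. In that event we say it *succeeds*.

**Lemma 2 (Two probes).** *Let $\Lambda\ge1$ be an integer and $0<r\le\Delta/4$.*

*(a) There is a **search probe** with $O(\Lambda\Delta/r^2)$ states. From any of its states, its expected remaining time is $O(\Lambda^2/r^2)$.*

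*(b) If $1/r$ is an integer, there is a **counting probe** that reads exactly $\Lambda/r^2$ flips. It uses $16\Lambda/r$ states with a clock, and $16\Lambda^2/r^3$ states without one.*

The proof is in Appendix B.1.

Fix $J\ge1$ and positive integers $\Lambda_1,\dots,\Lambda_J$. Define periods and resolutions
$$Q_j=4\Delta\,2^{j-J},\qquad r_j=Q_j/16,\qquad 0\le j\le J.$$
Start with $z_0=0$. At level $j=1,\dots,J$, run an $(r_j,\Lambda_j)$-probe on fresh flips, obtain $y_j$, and set
$$z_j=\operatorname*{argmin}_{z\in\{z_{j-1},\,z_{j-1}+Q_{j-1}\}}\|z-y_j\|_{Q_j},$$
breaking ties arbitrarily. Only $z_j$ is kept, and it has $2^j$ possible values.

At the end, take the representative of $z_J$ modulo $4\Delta$ in the half-open interval of length $4\Delta$ centered at the midpoint of $I$. Project it onto $I$ and call the result $\hat p$.

The next lemma shows that an early mistake does not spread to the more significant digits.

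**Lemma 3 (Lifting).** *Let $j_*$ be the last level whose probe fails, with $j_*=0$ if none fails. Then $|\hat p-p|\le Q_{j_*}$.*

*Proof.* Let $e_j=\|z_j-p\|_{Q_j}$. The two candidates at level $j$ are antipodal on the circle $\mathbb R/Q_j\mathbb Z$, so the chosen one is within $Q_j/4$ of $y_j$. Hence success at level $j$ gives $e_j\le5Q_j/16$, whatever happened earlier.

Suppose $e_j\le5Q_j/16$ and level $j+1$ succeeds. One candidate $z$ satisfies $\|z-p\|_{Q_{j+1}}=e_j$. Its distance to $y_{j+1}$ is at most $5Q_j/16+Q_j/8<Q_{j+1}/4$, so it is chosen. Thus $e_{j+1}=e_j$.

By induction, if $j_*<J$ then $e_J=e_{j_*+1}\le Q_{j_*}$. If $j_*=J$, the bound $e_J\le Q_{j_*}$ is trivial.

Finally, $|\hat p-p|\le e_J$. If $e_J<\Delta$, the selected representative is the one nearest to $p$, and projection cannot increase its distance to $p$. Otherwise $|\hat p-p|\le\Delta\le e_J$. ∎

**Interleaving the coordinates.** The *fine-to-coarse machine* performs level $1$ for all $d$ coordinates, one after another, then level $2$ for all coordinates, and so on. Its state consists of the current level and coordinate, the *record* of the $d$ current values of $z$, and the state of the current probe. The last transition of a probe updates the record and starts the next probe. The final records are absorbing states.

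During level $j$ the record has at most $2^{jd}$ values. If the level-$j$ probe has $N_j$ states, the total number of states is at most
$$2^{Jd}+d\sum_{j=1}^J2^{jd}N_j. \tag{1}$$
With search probes at all levels, this is
$$\lesssim\ \frac{2^{Jd}}\Delta\sum_{j=1}^J\Lambda_j\,2^{-(d-2)(J-j)}. \tag{2}$$

### 4.2 Memory-efficient testing of many hypotheses

**Assumption 2 (Well-spread family).** There is $\varepsilon>0$ such that $\|\theta_i-\theta_j\|_\infty\ge\varepsilon$ for $i\ne j$ and $K\ge\kappa(\Delta/\varepsilon)^d$, where $\kappa>0$ is a constant.

Grids and maximal packings of a cube satisfy this assumption, as does any constant fraction of their points.

**Theorem 1 (Memory complexity of multiple hypothesis testing).** *Suppose Assumptions 1 and 2 hold. Let $0<\delta\le1/3$ and $L=\log(1/\delta)$. Then*
$$\mathsf M(\Theta,\delta)\asymp\frac{KL}\Delta\quad\text{if }d\ge3,\qquad\qquad\mathsf M(\Theta,\delta)\asymp\frac{K^2L}\Delta\quad\text{if }d=1.$$
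*In both cases the upper bound is attained by a machine that halts after $O(L^2/\varepsilon^2)$ samples in expectation. If $d=2$, then*
$$\frac{KL}\Delta\ \lesssim\ \mathsf M(\Theta,\delta)\ \lesssim\ \frac{K\log K\,(L+\log\log3K)}\Delta .$$

The proof is in Appendix B.2. For $d\ge3$, the cost per hypothesis has the order of the Hellman–Cover cost of separating the two *farthest* hypotheses. By comparison, estimating the coordinates completely, one at a time, uses order $K^{1+1/d}L/\Delta$ states.

**Proof strategy of Theorem 1: remembering versus measuring.** At resolution $r$, the record has about $(r/\varepsilon)^d$ values, and a probe has about $L\Delta/r^2$ states. Their product is proportional to $r^{d-2}$. For $d\ge3$ the coarsest level dominates, and all finer measurements together cost only a constant factor more. For $d=1$ the finest level dominates. For $d=2$ all levels cost the same.

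### 4.3 Memory-efficient learning of distributions

**Theorem 2 (Sample–memory curve).** *For $d\ge3$, $n\ge1$ and $m\ge2$,*
$$\mathsf R(n,m)\asymp\frac1n+\Big(\frac{\log m}m\Big)^{2/d}.$$
*For $d=2$, we have $\log m/m\lesssim\mathsf R(\infty,m)\lesssim\log^2m/m$.*

The proof is in Appendix B.3. For $d\ge3$, the parametric rate $1/n$ therefore takes $\Theta(n^{d/2}\log n)$ states. Storing the letter counts takes $\Theta(n^d)$ states, even with a free clock.

### 4.4 Learning with a clock

A clock removes both the logarithm and the exceptional behavior in low dimension.

**Theorem 3 (Clocked machines).** *For all $d,n,m\ge1$,*
$$\mathsf R_{\rm clock}(n,m)\asymp\frac1n+m^{-2/d}.$$

The proof is in Appendix B.4. In particular, $\frac12\log_2n+O(1)$ bits suffice to estimate a coin at the parametric rate in one pass. This is also the number of bits needed to write down the answer.

Theorem 3 determines how close to sufficient a streaming summary can be. As in [OLCM25], we measure this by the mutual information that the summary loses.

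**Corollary 1 (Approximate sufficiency in one pass).** *Let $\theta$ be uniform on $[\frac1{4d},\frac1{2d}]^d$. Over clocked $m$-state machines,*
$$\inf\big\{I(\theta;X_1,\dots,X_n)-I(\theta;S_n)\big\}=\Big(\frac d2\log n-\log m\Big)_++O(1).$$

*Proof.* For this model and prior, $I(\theta;X_1,\dots,X_n)=\frac d2\log n+O(1)$ [CB94]. The lower bound follows from $I(\theta;S_n)\le\log m$ and data processing. For the upper bound, the Gaussian maximum-entropy inequality gives
$$I(\theta;S_n)\ge-\frac d2\log\mathbb E\|g(S_n)-\theta\|_2^2-O(1).$$
For the machine of Theorem 3, this is at least $\min\{\frac d2\log n,\log m\}-O(1)$. ∎

**Remark 1.** The upper bounds in Theorems 2 and 3 also hold for estimating the mean of any $[0,1]^d$-valued random vector. To produce a flip for coordinate $k$, draw a Bernoulli variable whose parameter is the $k$-th coordinate of the observation.

## 5 Conclusion

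For every fixed alphabet with at least four letters, we determined up to constants the memory needed to test well-spread hypotheses, and the whole sample–memory curve of distribution learning. Both optima are attained by learning digits from fine to coarse.

Our bounds do not match for three letters without a clock. We also do not determine the leading constants, or the memory needed by families that violate Assumption 2. Finally, the search probe is randomized, and we do not know whether deterministic machines attain the rates of Theorems 1 and 2.

## Appendix A: Proofs in Section 3

### A.1 Proof of Proposition 1

Both bounds are continuous in $\delta$. By Section 3.2, we may therefore assume that the machine is irreducible, with $m$ states and error at most $\delta$. In particular, all $\pi_i(s)$ are positive.

**The general bound.** Define
$$V_i=\{s:g(s)=i\},\qquad\beta_i=\sum_{j\ne i}\pi_j(V_i),\qquad\tau_i=\log\frac{1-\delta}{\beta_i}.$$
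Since $\sum_i\beta_i\le K\delta$, Jensen's inequality gives
$$\sum_i\tau_i\ge K\log\frac{1-\delta}\delta. \tag{3}$$

For $0<\tau<\tau_i$, take $w_i=1$ and $w_j=-e^\tau$ for $j\ne i$. Then
$$\sum_{s\in V_i,\,x}F_w(s,x)\ge1-\delta-e^\tau\beta_i>0,\qquad\sum_{s,x}F_w(s,x)=1-(K-1)e^\tau<0.$$
By Lemma 1, some state $s$ crosses $w$. Equivalently, $\tau$ belongs to the interval
$$I_{i,s}=\big[\min_x\ell_i(s,x),\ \max_x\ell_i(s,x)\big],\qquad\ell_i(s,x)=\log\frac{\pi_i(s)\theta_i(x)}{\sum_{j\ne i}\pi_j(s)\theta_j(x)}.$$
So the intervals $(I_{i,s})_s$ cover $(0,\tau_i)$.

For every letter $x$, we have $|\theta_i(x)-\theta_j(x)|\le d\Delta$, and hence $|\log(\theta_i(x)/\theta_j(x))|\le d\Delta/\eta$. Each $I_{i,s}$ thus has length at most $2d\Delta/\eta$.

For fixed $(s,x)$, at most one $i$ has $\ell_i(s,x)>0$. So for fixed $s$, at most $d+1$ of the intervals $I_{i,s}$ meet $(0,\infty)$. It follows that
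$$\sum_i\tau_i\le m(d+1)\cdot\frac{2d\Delta}\eta .$$
Together with (3), this proves the first bound.

**The bound for coins.** The Markov chain tree theorem [LR86] concerns an irreducible chain. It states that the stationary probability of $s$ is proportional to the sum, over spanning trees directed toward $s$, of the product of the transition probabilities along the tree.

For a coin with bias $p$, each transition probability is a nonnegative combination of $p$ and $1-p$. With $a=\log\frac p{1-p}$, we obtain
$$\pi_p(s)\propto\sum_{k=0}^{m-1}c_{s,k}\,e^{ka},\qquad c_{s,k}\ge0.$$
Let $Y\in\{0,\dots,m-1\}$ have law proportional to $(\sum_sc_{s,k})e^{ka}$, with mean $\mu(a)$. A stationary state can be generated from $Y$ by a kernel that does not depend on $a$.

Order the hypotheses so that $a_1<\dots<a_K$. The symmetrized Kullback–Leibler divergence between the laws of $Y$ at $a_i$ and $a_{i+1}$ equals $(a_{i+1}-a_i)(\mu(a_{i+1})-\mu(a_i))$. By data processing applied to the event $\{g=i\}$, it is at least
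$$D_\delta=2(1-2\delta)\log\frac{1-\delta}\delta .$$
Summing the increments of $\mu$ and using Cauchy–Schwarz,
$$m-1\ge\sum_{i<K}\frac{D_\delta}{a_{i+1}-a_i}\ge\frac{D_\delta(K-1)^2}{a_K-a_1}.$$
Finally, $a_K-a_1\le\Delta/(\eta(1-\eta))\le2\Delta/\eta$. ∎

### A.2 Proof of Proposition 2

Suppose an $m$-state machine has worst-case long-run risk strictly below $\varepsilon^2/50$, where $\varepsilon\le1/(4d)$. We will show that
$$m\gtrsim\varepsilon^{-d}\log(1/\varepsilon). \tag{4}$$
This implies $\varepsilon^d\gtrsim\log m/m$. Indeed, either $\log(1/\varepsilon)\ge(\log m)/(2d)$ and (4) applies, or $\varepsilon^d\ge m^{-1/2}\gtrsim\log m/m$. If no such $\varepsilon$ exists, the risk is at least a constant. So (4) proves the proposition.

**Reduction to a grid.** Let $\theta_1,\dots,\theta_K$ be a grid of spacing $\varepsilon$ in $[\frac1{4d},\frac1{2d}]^d$, with $K\ge\max\{2,(4d\varepsilon)^{-d}\}$. All letter probabilities are at least $\eta=1/(4d)$. By Section 3.2, we may assume that the machine is irreducible, with risk at most $\varepsilon^2/50$ on the grid.

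Round each output to a nearest grid point, which multiplies the risk on the grid by at most $4$. Let $V_i$ be the set of states with output $\theta_i$, and write $D_{ij}=\|\theta_i-\theta_j\|_2$. By Markov's inequality, $\pi_i(V_i)\ge0.92$. The numbers
$$\alpha_i=\sum_{j\ne i}\pi_j(V_i)D_{ij}^2$$
have average at most $0.08\varepsilon^2$. Call $i$ *good* if $\alpha_i\le0.16\varepsilon^2$. At least $K/2$ indices are good.

**Hyperplanes that must be crossed.** For good $i$, $u\in[1,2]$ and $v\in[\varepsilon^2,1]$, define $w=w(i,u,v)$ by
$$w_i=1,\qquad w_j=-\big(u+D_{ij}^2/v\big)\quad(j\ne i).$$
Since $u+D_{ij}^2/v\le3D_{ij}^2/\varepsilon^2$,
$$\sum_{s\in V_i,\,x}F_w(s,x)\ge0.92-0.48>0 .$$
Also $\sum_{s,x}F_w(s,x)=\sum_jw_j<0$. By Lemma 1, every such $w$ is crossed by some state.

Give the pairs $(u,v)$ the measure $du\,dv/v$. Summed over good $i$, the total measure is at least $K\log(1/\varepsilon)$.

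**What one state can cross.** Fix $s$ and $i$. Put $q_j=\pi_j(s)/\pi_i(s)$ and
$$A=\sum_{j\ne i}q_j,\qquad B=\sum_{j\ne i}q_jD_{ij}^2 .$$
Define $A_x$ and $B_x$ by replacing $q_j$ with $q_j\theta_j(x)/\theta_i(x)$. If $s$ crosses $w(i,u,v)$, there are letters $x,x'$ with
$$uA_x+B_x/v\ \le\ 1\ \le\ uA_{x'}+B_{x'}/v. \tag{5}$$
All ratios $\theta_j(x)/\theta_i(x)$ lie in $[\eta,1/\eta]$, so the left inequality gives
$$A\le1/\eta,\qquad v\ge\eta B. \tag{6}$$

For every letter $y$, we have $|\theta_j(y)/\theta_i(y)-1|\le\sqrt d\,D_{ij}/\eta$. Cauchy–Schwarz and (6) then give $|A_y-A|\le\sqrt{dAB}/\eta\lesssim\sqrt B$. Substituting into (5),
$$|1-uA|\le\zeta(v):=C\big(\sqrt B+B/v\big),$$
where $C$ depends only on $d$.

The set of $u\in[1,2]$ satisfying this inequality has length at most $8\zeta(v)$. This is trivial if $\zeta(v)>1/2$. Otherwise the set is empty unless $A\ge1/4$, and its length is at most $2\zeta(v)/A$.

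If $\eta B>1$, then by (6) the state crosses no $w(i,u,v)$. Otherwise, the measure of the pairs $(u,v)$ for which it does is at most
$$\int_{\eta B}^1 8C\Big(\sqrt B+\frac Bv\Big)\frac{dv}v\ \le\ 8C\Big(\sqrt B\log\frac1{\eta B}+\frac1\eta\Big)\ \lesssim\ 1 .$$

Finally, $A\le1/\eta$ means that $\pi_i(s)/\sum_j\pi_j(s)\ge\eta/(1+\eta)$. For fixed $s$, this holds for at most $1+1/\eta$ indices $i$. Each state therefore crosses hyperplanes of total measure $O(1)$. Hence $m\gtrsim K\log(1/\varepsilon)$, which proves (4). ∎

## Appendix B: Proofs in Section 4

### B.1 Proof of Lemma 2

**(a) The search probe.** Let $\rho_h=(3/4)^h\Delta/2$, and let $H$ be the least integer with $\rho_H\le r$. Then $H\ge1$ and $\rho_H>3r/4$. The probe keeps a center $c_h\in I$, starting from the midpoint $c_0$.

In round $h=0,\dots,H-1$, it runs a walk from $0$ until the walk reaches $\pm b_h$, where
$$b_h=\big\lceil2(\Lambda+H-h)/\rho_h\big\rceil .$$
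On reading a flip $X\in\{0,1\}$, the walk moves up with probability $(1+X-c_h)/2$ and down otherwise. Its drift is $\mu=p-c_h$.

When the walk exits at $\pm b_h$, the probe rounds $c_h\pm3\rho_h/8$ to a nearest multiple of $\rho_h/4$ and projects it onto $I$. This is $c_{h+1}$. The probe returns $y=c_H$.

*Accuracy.* Say that round $h$ errs if $|\mu|\ge\rho_h/4$ and the walk exits against its drift. By the gambler's ruin formula, this has probability at most
$$\Big(\frac{1-\rho_h/4}{1+\rho_h/4}\Big)^{b_h}\le e^{-\rho_hb_h/2}\le e^{-(\Lambda+H-h)}.$$
These probabilities sum to at most $e^{-\Lambda}$.

Suppose that $|p-c_h|\le\rho_h$ and the walk exits upward without erring. Then $p\in[c_h-\rho_h/4,\,c_h+\rho_h]$, so
$$|p-c_{h+1}|\le5\rho_h/8+\rho_h/8=\rho_{h+1}.$$
A downward exit is symmetric. If no round errs, then $|y-p|\le\rho_H\le r$.

*States.* The center $c_h$ takes at most $3\Delta/\rho_h+3\le5\Delta/\rho_h$ values. The number of states is thus at most
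$$\sum_{h<H}\frac{5\Delta}{\rho_h}\cdot2b_h\ \lesssim\ \frac\Delta{r^2}\sum_{h<H}(\Lambda+H-h)\Big(\frac9{16}\Big)^{H-h}\ \lesssim\ \frac{\Lambda\Delta}{r^2}.$$

*Time.* By symmetry, take $\mu\ge0$. Let $Y\in[0,2b_h]$ be the position of the walk plus $b_h$. Before the exit, each step increases $Y^2$ by $2\mu Y+1\ge1$ in conditional expectation. So the expected length of the round is at most $4b_h^2$ from any starting point. Summing over rounds gives $O(\Lambda^2/r^2)$.

**(b) The counting probe.** Read $N=\Lambda/r^2$ flips and count the ones modulo the integer $16rN=16\Lambda/r$. Return the residue divided by $N$. This number is congruent to the empirical mean modulo $16r$. By Hoeffding's inequality, the failure probability is at most $2e^{-2\Lambda}\le e^{-\Lambda}$. Without a clock, the probe also stores the number of flips read, which multiplies the number of states by $N$. ∎

### B.2 Proof of Theorem 1

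For $\delta\le1/3$, we have $\log\frac{1-\delta}\delta\ge L/2$ and $1-2\delta\ge1/3$. The lower bounds follow from Proposition 1.

For the upper bounds, let $J$ be the least integer with $Q_0<\varepsilon/2$. Since $\varepsilon\le\Delta$, we have $J\ge4$. Also $2^J\le16\Delta/\varepsilon$, so $2^{Jd}\lesssim K$ by Assumption 2.

Run the fine-to-coarse machine with search probes, taking the sides of the cube as the intervals. In each final state, output the hypothesis nearest to the estimate in $\ell_\infty$. If no probe fails, Lemma 3 shows that the output is correct. The machine halts almost surely, so its long-run error is at most $d\sum_je^{-\Lambda_j}$.

**The case $d\ne2$.** Take
$$\Lambda_j=\lceil\log(2d/\delta)\rceil+\min\{j,\,J+1-j\}.$$
Since $\sum_je^{-\min\{j,J+1-j\}}\le2$, the error is at most $\delta$.

For $d\ge3$, the sum in (2) is $O(L)$, which gives $O(KL/\Delta)$ states. For $d=1$, expression (2) equals
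$$\frac{4^J}\Delta\sum_j\Lambda_j2^{-j}\lesssim\frac{K^2L}\Delta .$$
In both cases, Lemma 2(a) bounds the expected number of samples by a constant times
$$\sum_j\frac{\Lambda_j^2}{r_j^2}\ \lesssim\ \frac1{\varepsilon^2}\sum_j(L+j)^24^{-j}\ \lesssim\ \frac{L^2}{\varepsilon^2}.$$

**The case $d=2$.** Take $\Lambda_j=\lceil\log(2J/\delta)\rceil$. The error is again at most $\delta$, and (2) gives $O(KJ\log(2J/\delta)/\Delta)$ states. Since $J\lesssim\log K$, the claim follows. ∎

### B.3 Proof of Theorem 2

The lower bounds follow from Proposition 2 and the classical $\Omega(1/n)$ minimax bound for estimating a coin from $n$ flips.

For the upper bounds, take $I=[0,1]$ in every coordinate and $\Lambda_j=2j$. Then $1/r_j=2^{J+2-j}$ is an integer. By Lemma 3, the final estimate satisfies
$$\mathbb E\|\hat\theta-\theta\|_2^2\le d\,Q_0^2\Big(1+\sum_{j\ge1}4^je^{-2j}\Big)\lesssim4^{-J}, \tag{7}$$
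whichever probes are used.

**The case $d\ge3$.** Let $j_0=\lceil\log_2J\rceil$. Use counting probes without a clock at levels $j\le j_0$, and search probes at the other levels. The counting probes make the duration of the longest measurements deterministic.

*States.* By (1) and Lemma 2, the number of states is at most a constant times
$$2^{Jd}\Big(1+\sum_{j\le j_0}j^2\,2^{-(d-3)(J-j)}+\sum_{j_0<j\le J}j\,2^{-(d-2)(J-j)}\Big)\ \lesssim\ 2^{Jd}(j_0^3+J)\ \lesssim\ J2^{Jd}.$$

*Time.* The counting probes read a total of $O(\sum_jj4^{J-j})=O(4^J)$ samples. From any later state, the expected remaining time is at most some $T$ with
$$T\ \lesssim\ 4^J\sum_{j>j_0}j^24^{-j}\ \lesssim\ 4^J2^{-j_0}\ \le\ 4^J/J .$$
By Markov's inequality, each further block of $\lceil2T\rceil$ samples ends the computation with conditional probability at least $1/2$. After $2J$ blocks, the machine is still running with probability at most $4^{-J}$.

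Let all non-final states output $0$. Together with (7), this gives risk $O(4^{-J})$ at every time $t\ge C4^J$, using at most $CJ2^{Jd}$ states, for a constant $C\ge1$.

*Choice of $J$.* Take the largest $J\ge1$ with $C4^J\le n$ and $CJ2^{Jd}\le m$. Then $J\le\log_2m$, and maximality gives
$$4^{-J}\lesssim\frac1n+\Big(\frac{\log m}m\Big)^{2/d}.$$
If no such $J$ exists, the right side is bounded below by a constant, and a constant estimator suffices.

**The case $d=2$.** Use search probes at all levels. By (2), the machine has $O(J^24^J)$ states, and by (7) its long-run risk is $O(4^{-J})$. The largest admissible $J$ gives risk $O(\log^2m/m)$. ∎

### B.4 Proof of Theorem 3

**Lower bound.** At time $n$, the estimate takes at most $m$ values. By comparing volumes, some distribution is at distance $\gtrsim m^{-1/d}$ from all of them. Combine this with the classical $\Omega(1/n)$ bound.

**Upper bound.** Take $I=[0,1]$ and $\Lambda_j=2j$, and use clocked counting probes throughout. The clock supplies the current level and coordinate.

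For each level $j$ and coordinate, divide the possible records into $\Lambda_j$ classes of size at most $\lceil2^{jd}/\Lambda_j\rceil$. Give each class its own time slot of length $\Lambda_j/r_j^2$. The machine runs the probe in the slot of its record, updates the record, and marks it as updated. In all other slots it stays idle.

At any time there are at most $2\cdot2^{jd}$ idle states. Since $\Lambda_j\le2^{jd}$, the number of active states is at most
$$\Big\lceil\frac{2^{jd}}{\Lambda_j}\Big\rceil\cdot\frac{16\Lambda_j}{r_j}\ \lesssim\ 2^{jd}\,2^{J-j}\ \le\ 2^{Jd}.$$
States are reused at different times, so $O(2^{Jd})$ states suffice. The total number of samples is
$$d\sum_j\frac{\Lambda_j^2}{r_j^2}\ \lesssim\ 4^J\sum_jj^24^{-j}\ \lesssim\ 4^J,$$
after which the state no longer changes. By (7), the risk is $O(4^{-J})$.

Choose the largest $J$ allowed by $n$ and $m$, or a constant estimator if there is none. This gives risk $O(1/n+m^{-2/d})$. ∎
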